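# Agnostic Learning of Factor Graphs in Polynomial Time: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well bounded-degree factor graphs can be fitted in polynomial time when the data comes from an arbitrary distribution. Let OPT be the KL-divergence per variable from that distribution to the best factor graph of bounded factor size, connectivity and skew. We give an algorithm that learns both structure and parameters to error $O(\sqrt{\mathrm{OPT}}+\epsilon)$. It uses $O(\epsilon^{-2}\log n)$ samples, performs no inference, and works at every temperature. Maximum likelihood would achieve $\mathrm{OPT}+\epsilon$, but we show that the square root is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$, even for Ising models on a known graph. Under a standard cryptographic assumption, the exponent $1/2$ remains optimal when the learner may return any efficiently computable unnormalized density. For Ising models we also locate where the difficulty begins: the best exponent is $1$ below width one, and $1/2$ above it.

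## 1 Introduction

A graphical model is almost never an exact description of the data it is fitted to. What one asks of a learning algorithm is that it find a good model whenever the target class contains one. Maximum likelihood (ML) has this property, but for undirected models it requires the partition function.

Abbeel, Koller and Ng (2005) showed that factor graphs of bounded factor size and connectivity can be learned without inference, in polynomial time and sample complexity. They also asked how such a method degrades when the generating distribution $Q$ lies outside the class. Their bounds are stated in terms of the worst-case sizes of the canonical factors of $Q$ that the learner misses or misestimates. These can be large even when $Q$ is very well approximated by the class. In Section 3.2 we give an example where the best error tends to zero and the error of their algorithm does not.

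In this paper we measure degradation against the best model in the class, and assume nothing about $Q$. We use the KL-divergence normalized by the number of variables, as they do when studying large networks, and write OPT for its minimum over the class. We prove three results.

First, error $O(\sqrt{\mathrm{OPT}}+\epsilon)$ is achievable in polynomial time from logarithmically many samples (Theorem 6). The algorithm selects all Markov blankets together, subject to the constraint that no variable is used too often.

Second, for every small constant $\rho$, it is NP-hard to achieve error $c\sqrt\rho$ under the promise $\mathrm{OPT}\le\rho$ (Theorem 8). This holds even if the structure is given and the learner may use any larger bounded-degree class. In particular, no constant-factor approximation is possible. The hardness of exact ML does not imply this, since the first result shows that the problem becomes easy at $\mathrm{OPT}=0$.

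Third, richer hypotheses do not improve the exponent. Under a standard assumption on bilinear groups, $1/2$ is optimal for learners that output arbitrary circuits, already for Ising models of any width above one and sufficiently large constant degree (Theorem 15). Below width one, our algorithm has error $O(\mathrm{OPT}+\epsilon^2)$ (Theorem 7).

The square root has a simple source. Moving every parameter by $\eta$ changes the local statistics at a cost of order $\eta^2$ per variable, so misspecification of that size can conceal the move. The same move can change the relative weight of two modes by $e^{\eta n}$. Our lower bounds show that an efficient learner cannot repair these weights.

## 2 Preliminaries

### 2.1 Factor Graph Distributions

We consider variables $X_1,\dots,X_n$, each with at most $v$ values. Logarithms are natural.

**Definition 1** (Target class). *For $k\ge2$, the class $\mathcal F(k,d,\lambda)$ consists of the distributions $P\propto\prod_j f_j$ in which every factor has at most $k$ variables in its scope, every variable lies in at most $d$ scopes, and $|\log f_j|\le\lambda$.*

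Throughout, $k,d,\lambda,v$ are constants. Put $b=d(k-1)$ and $\gamma=e^{-2d\lambda}/v$. The Markov blanket $\mathrm{MB}(i)$ is the set of other variables that share a scope with $i$. It has at most $b$ elements, and each variable lies in at most $b$ blankets. The conditional
$$P_i(x)=P(x_i\mid x_{-i})$$
depends only on the variables in $\{i\}\cup\mathrm{MB}(i)$ and is at least $\gamma$. Hence any assignment to $r$ variables has probability at least $\gamma^r$, given any assignment to other variables.

An *Ising model* is a distribution on $\{\pm1\}^n$ proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i)$. Its *width* is $\max_i(|h_i|+\sum_j|J_{ij}|)$. We write $\mathcal I(d,\omega)$ for the Ising models of degree at most $d$ and width at most $\omega$. This is a subclass of $\mathcal F(2,d+1,\omega)$.

### 2.2 The Canonical Parameterization

Fix a baseline assignment $\bar x$. Let $\sigma_U[x]$ agree with $x$ on $U$ and with $\bar x$ elsewhere. For a nonempty set $\mathbf D$ of variables, define
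$$\log f^*_{\mathbf D}(x)=\sum_{U\subseteq \mathbf D}(-1)^{|\mathbf D\setminus U|}\log P(\sigma_U[x]).\tag{1}$$

**Proposition 1** (Abbeel et al., 2005). *For a positive Gibbs distribution $P$, we have $P(x)=P(\bar x)\prod_{\mathbf D}f^*_{\mathbf D}(x)$. Moreover, $f^*_{\mathbf D}\equiv1$ unless $\mathbf D$ is contained in a scope of $P$.*

The alternating sum in (1) annihilates any function that ignores some variable of $\mathbf D$. So for any $i\in\mathbf D$, we may replace $P$ by $P_i$ in (1).

### 2.3 The Agnostic Problem

For an arbitrary distribution $Q$ and a target class $\mathcal F$, let
$$D_n(Q\|P)=\tfrac1nD(Q\|P),\qquad \mathrm{OPT}=\min_{P\in\mathcal F}D_n(Q\|P).$$
The uniform distribution shows that $\mathrm{OPT}\le\log v$. The learner receives $m$ IID samples from $Q$, with empirical distribution $\hat Q$. It returns an unnormalized description of a distribution $\tilde P$, and its error is $D_n(Q\|\tilde P)$.

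Statistically the problem is easy. With $O(\epsilon^{-2}\log n)$ samples, all marginals of $\hat Q$ on $k$ variables are $\epsilon$-accurate in $\ell_1$. Then $|\mathbb E_{\hat Q}\log P-\mathbb E_Q\log P|\le nd\lambda\epsilon$ for every $P\in\mathcal F$, so ML has error at most $\mathrm{OPT}+2d\lambda\epsilon$.

We will use the variational inequality
$$\mathbb E_Q f\le D(Q\|P)+\log\mathbb E_Pe^f.\tag{2}$$

## 3 Agnostic Learning

In this section $\mathcal F=\mathcal F(k,d,\lambda)$, and $C$ denotes constants that depend only on $k,d,\lambda,v$.

### 3.1 Stability of Local Conditionals

**Definition 2** (Balanced system). *A balanced system assigns to each variable $i$ a set $Y_i\not\ni i$ of at most $b$ variables, and a conditional probability table $\pi_i(x)=\pi_i(x_i\mid x_{Y_i})$ with entries at least $\gamma$. Each variable may belong to at most $3b$ of the sets $Y_i$.*

The tables need not be the conditionals of any joint distribution. The next lemma says that a balanced system that predicts well under $Q$ is close to every model that approximates $Q$.

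**Lemma 2.** *Let $P\in\mathcal F$, let $(\pi_i)$ be a balanced system, and put $\Delta_i=\max_x|\log\pi_i(x)-\log P_i(x)|$. With $\chi=(2b+1)(b+1)(4b+1)$, every distribution $Q$ satisfies*
$$\frac{\gamma^{2b+1}}4\sum_i\Delta_i^2\le2\chi D(Q\|P)+\sum_i\mathbb E_Q\log\frac{P_i}{\pi_i}.\tag{3}$$

*Proof.* Let $U_i=\{i\}\cup Y_i\cup\mathrm{MB}(i)$. Each $U_i$ has at most $2b+1$ elements, and each variable lies in at most $4b+1$ of these sets. Say that $i$ and $j$ conflict if $U_i$ and $U_j$ intersect or both meet a common scope of $P$. Each index conflicts with at most $\chi$ indices, itself included. We can therefore partition the indices into $\chi$ classes without conflicts.

Let $r_i=\sqrt{\pi_i/P_i}$, a function of $x_{U_i}$. Then
$$\mathbb E_P[r_i\mid x_{-i}]=1-\tfrac12\sum_{x_i}\big(\sqrt{\pi_i}-\sqrt{P_i}\big)^2\le1 .$$
At an assignment attaining $\Delta_i$ we have $|\sqrt{\pi_i}-\sqrt{P_i}|\ge\sqrt\gamma\,\Delta_i/2$. The corresponding assignment to $U_i\setminus\{i\}$ has probability at least $\gamma^{2b}$ given the variables outside $U_i$. So the conditional expectation of $r_i$ given those variables is at most $1-\gamma^{2b+1}\Delta_i^2/8$.

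For one class $I$, condition on the variables outside $\bigcup_{i\in I}U_i$. The blocks $U_i$ become independent under $P$, so
$$\mathbb E_P\prod_{i\in I}r_i\le\exp\Big(-\frac{\gamma^{2b+1}}8\sum_{i\in I}\Delta_i^2\Big).$$
Hölder's inequality over the classes gives
$$\log\mathbb E_P\prod_ir_i^{1/\chi}\le-\frac{\gamma^{2b+1}}{8\chi}\sum_i\Delta_i^2 .$$
Apply (2) with $f=\chi^{-1}\sum_i\log r_i$ and multiply by $2\chi$. □

**Corollary 3.** *For all $P,P'\in\mathcal F$ and every $Q$,*
$$\sum_i\|\log P_i-\log P'_i\|_\infty^2\le C\big(D(Q\|P)+D(Q\|P')\big).$$

*Proof.* The conditionals of each model form a balanced system. Apply (3) in both directions and add. The last terms cancel. □

### 3.2 Learning Algorithm

Choosing each blanket separately can fail badly. Let $X_1=0$ with probability $\rho$. Given $X_1=0$, let the other variables be independent Bernoulli$(0.9)$; given $X_1=1$, let them be fair coins. The uniform distribution shows that $\mathrm{OPT}=O(\rho+1/n)$.

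Run the structure learner of Abbeel et al. on this distribution, with unary factors, blankets of size one, baseline $\bar x=0$ and unlimited data. It chooses $\{X_1\}$ as the blanket of every other variable, and gives each of them the marginal $0.9$. Its error stays bounded away from zero as $\rho\to0$.

Our algorithm, Factor-Graph-Agnostic-Learn, prevents any one variable from having this much influence. It proceeds as follows.

- For every $i$ and every $Y\not\ni i$ with $|Y|\le b$, find the table $\pi_{i,Y}$ with entries at least $\gamma$ that minimizes $-\mathbb E_{\hat Q}\log\pi(x_i\mid x_Y)$. Call the minimum $\ell_{i,Y}$.

- Minimize $\sum a_{i,Y}\ell_{i,Y}$ over $a\ge0$, subject to
$$\sum_Ya_{i,Y}=1\ \text{ for all }i,\qquad\sum_i\sum_{Y\ni j}a_{i,Y}\le b\ \text{ for all }j.\tag{4}$$

- Round the solution by Lemma 4, obtaining a balanced system $(Y_i,\pi_i)$.

- For every $i$ and every $\mathbf D\subseteq\{i\}\cup Y_i$ with $|\mathbf D|\le k$ and $\min\mathbf D=i$, compute $\hat f_{\mathbf D}$ from (1) with $\pi_i$ in place of $P$. Return $\tilde P\propto\prod\hat f_{\mathbf D}$.

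The rounding follows the method of Beck and Fiala (1981).

**Lemma 4.** *A solution of (4) can be converted in polynomial time into one set $Y_i$ for each $i$, with no increase in cost, so that each variable lies in at most $3b$ of the chosen sets.*

*Proof.* Suppose that $s>0$ coordinates are fractional. An index $i$ with a fractional coordinate has at least two, so there are at most $s/2$ such indices. Call $j$ crowded if $j\in Y$ for more than $2b$ fractional coordinates $(i,Y)$. Fewer than $s/2$ variables are crowded.

Some nonzero direction on the fractional coordinates therefore preserves the equalities in (4), as well as the second sum in (4) for every crowded $j$. Orient it so that the cost does not increase, and move until another coordinate becomes integral. Repeat.

The sum for $j$ is unchanged while $j$ is crowded. Afterwards it grows by at most $2b$. □

**Theorem 5** (Agnostic learning: computational complexity). *Factor-Graph-Agnostic-Learn runs in time polynomial in $n$ and $m$. Its output lies in $\mathcal F\big(k,(3b+1)2^b,2^k\log(1/\gamma)\big)$.*

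*Proof.* There are $O(n^{b+1})$ tables, each the solution of a convex problem of constant size. We compute the tables and costs to accuracy $O(1/m)$. The linear program and the rounding take polynomial time. Each variable lies in at most $3b+1$ sets $\{i\}\cup Y_i$, and each such set produces at most $2^b$ factors. The bound on the factors follows from (1). □

### 3.3 Sample Complexity

**Theorem 6** (Agnostic learning: sample complexity). *Let $Q$ be any distribution, let $\epsilon,\delta\in(0,1)$, and let $m\ge C\epsilon^{-2}\log(2n/\delta)$. With probability at least $1-\delta$, the output of Factor-Graph-Agnostic-Learn satisfies*
$$D_n(Q\|\tilde P)\le C\big(\sqrt{\mathrm{OPT}}+\epsilon\big).$$

*Proof.* By Hoeffding's inequality and a union bound, with probability $1-\delta$ every marginal of $\hat Q$ on at most $2b+1$ variables is $\epsilon$-accurate in $\ell_1$. Assume this, fix any $P\in\mathcal F$, and define $\Delta_i$ as in Lemma 2.

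The blankets of $P$ give a feasible solution of (4), and its conditionals are admissible tables. Allowing for numerical error, we get $\sum_i\mathbb E_{\hat Q}\log(P_i/\pi_i)\le n\epsilon^2$. The $i$th summand involves at most $2b+1$ variables and is bounded by $\Delta_i$. Hence
$$\sum_i\mathbb E_Q\log(P_i/\pi_i)\le n\epsilon^2+\epsilon\sum_i\Delta_i .$$
Insert this in (3), and absorb the last term using the arithmetic-geometric mean inequality:
$$\sum_i\Delta_i^2\le C\big(D(Q\|P)+n\epsilon^2\big).\tag{5}$$

Set $\hat f_{\mathbf D}\equiv1$ for the scopes that the algorithm does not use. For $|\mathbf D|\le k$, this agrees with (1) applied to $\pi_{\min\mathbf D}$. Thus
$$\|\log\hat f_{\mathbf D}-\log f^*_{\mathbf D}\|_\infty\le2^k\Delta_{\min\mathbf D},$$
and for each $i$ at most $2^{b+1}$ scopes with minimum $i$ contribute. Let $f=\sum_{\mathbf D}\log(\hat f_{\mathbf D}/f^*_{\mathbf D})$. By Proposition 1 we have $\tilde P\propto Pe^f$, so
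$$D(Q\|\tilde P)=D(Q\|P)-\mathbb E_Qf+\log\mathbb E_Pe^f.\tag{6}$$
The last two terms total at most $2\|f\|_\infty\le C\sum_i\Delta_i\le C(n\sum_i\Delta_i^2)^{1/2}$. Take $P$ optimal, apply (5), and use $\mathrm{OPT}\le\sqrt{\mathrm{OPT}\log v}$. □

The distribution $Q$ need not be positive, and it need not satisfy any conditional independence. The comparison class includes Bayesian networks of bounded fan-in and fan-out whose table entries are bounded away from zero.

### 3.4 Removing the Square Root at High Temperature

The square root enters only in the last step of the proof. It disappears when the comparison model has Gaussian concentration.

**Theorem 7** (Agnostic learning: width below one). *Let $\omega<1$, and define OPT relative to $\mathcal I(d,\omega)$. Run the algorithm for $\mathcal F(2,d+1,\omega)$ with the sample size of Theorem 6. With probability at least $1-\delta$,*
$$D_n(Q\|\tilde P)\le C(\mathrm{OPT}+\epsilon^2).$$

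*Proof.* The optimal $P$ satisfies Dobrushin's condition in both rows and columns. By Külske (2003), every function $f$ then satisfies
$$\log\mathbb E_Pe^{f-\mathbb E_Pf}\le C\sum_j\mathrm{osc}_j(f)^2,$$
where $\mathrm{osc}_j(f)$ is the largest change in $f$ caused by changing $x_j$. For the function $f$ in (6), balance gives $\sum_j\mathrm{osc}_j(f)^2\le C\sum_i\Delta_i^2$. Applying (2) to $-f$ in (6), we obtain
$$D(Q\|\tilde P)\le2D(Q\|P)+\log\mathbb E_Pe^{-f}+\log\mathbb E_Pe^{f}\le2D(Q\|P)+C\sum_i\Delta_i^2 .$$
Now use (5). □

## 4 Hardness for Factor Graph Hypotheses

**Theorem 8** (Agnostic learning: NP-hardness). *There are absolute constants $d_0,\omega_0$ with the following property. Define OPT relative to $\mathcal I(d_0,\omega_0)$. For every hypothesis class $\mathcal F'=\mathcal F(k',d',\lambda')$ there are $c_0,\rho_0>0$ such that the following holds for each fixed $\rho\in(0,\rho_0]$.*

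*Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, given samples from an arbitrary $Q$ with $\mathrm{OPT}\le\rho$, returns with probability at least $2/3$ a model $\tilde P\in\mathcal F'$ with*
$$D_n(Q\|\tilde P)\le c_0\sqrt\rho .$$
*This remains true if the algorithm is given the graph of a model whose error is at most $\rho$.*

The hard distribution has $L\approx\rho^{-1/2}$ modes, one for each of $L$ Boolean formulas. The natural model for this distribution has an additional heavy mode, absent from the data, beside the mode of any satisfiable formula. A good model suppresses that pair of modes with weak interactions. Any sufficiently accurate hypothesis must also suppress the pair, and so reveals something about which formula is satisfiable.

In the reductions, real parameters are computed to polynomially many bits. Sampling errors are made small enough to affect the whole computation with probability $o(1)$.

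### 4.1 Switches

Let $\mu$ be a ferromagnetic Ising model with no external field on an odd number $M$ of spins. Its *phase* is the majority sign. Write $\mu_+$ and $\mu_-$ for its laws given the phase, so that $\mu=(\mu_++\mu_-)/2$. Put $m_t=\mathbb E_{\mu_+}z_t$.

The model $\mu$ can be sampled to any inverse-polynomial accuracy in polynomial time (Jerrum & Sinclair, 1993; Randall & Wilson, 1999). By symmetry, so can $\mu_\pm$.

**Definition 3** (Switch). *A switch is an efficiently constructible family of such models, of bounded degree and width, with the following property. For some $c,C>0$ and all large odd $M$, we have $\sum_tm_t\ge cM$ and*
$$\log\mathbb E_{\mu_+}e^{\langle h,z-m\rangle}\le CM\|h\|_\infty^2+e^{-cM}\quad\text{whenever }\|h\|_\infty\le c.\tag{7}$$

For $L$ independent switches and $y\in\{\pm1\}^L$, write $\mu_y=\bigotimes_j\mu_{y_j}$.

**Lemma 9.** *Let $W$ be a quadratic polynomial in the spins of $L$ switches, with no monomial containing two spins of one switch. Suppose that, for each spin, the absolute coefficients of the monomials containing it sum to at most $\eta\le c$. Put $\overline W(y)=\mathbb E_{\mu_y}W$. Then*
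$$\log\mathbb E_{\mu_y}e^W\le\overline W(y)+L\big(CM\eta^2+e^{-cM}\big).$$

*Proof.* Reveal the switches one at a time. Given the past, each increment of the Doob martingale of $W$ is a centered linear function of the new switch, with coefficients at most $\eta$ in absolute value. Apply (7) to each increment. □

**Lemma 10** (Rigid switches). *For every sufficiently small $p>0$ there is a switch such that, for every set $S$ of spins,*
$$\mu_+(z_t=-1\text{ for all }t\in S)\le p^{|S|}.\tag{8}$$

*Proof.* Take an explicit graph of constant degree $d_1$ whose edge boundaries satisfy $|\partial K|\ge\alpha|K|$ for $|K|\le M/2$. Assume $p\le1/(100d_1)$. Give every edge a coupling $\beta$ with $2^{d_1}e^{2-2\alpha\beta}\le p/2$. Let $\nu\propto\mu_+e^{\langle h,z\rangle}$, where $\|h\|_\infty\le1$, and let $U$ be the set of negative spins. Note that $|U|<M/2$.

We first prove (8) for $\nu$ by a Peierls argument. If $\emptyset\ne S\subseteq U$, let $K$ be the union of the components of $U$ that meet $S$. Flipping $K$ multiplies the weight by at least $e^{(2\alpha\beta-2)|K|}$. Exploring outward from $S$ shows that there are at most $2^{d_1r}$ possible sets $K$ of size $r$. Hence
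$$\nu(S\subseteq U)\le\sum_{r\ge|S|}(p/2)^r\le p^{|S|}.$$
In particular, $m_t\ge1-2p$.

For (7), we use the swapping argument of van den Berg (1993). Take independent $z,z'\sim\nu$ and let $U''=U\cup U'$. Then $\Pr(S\subseteq U'')\le(2p)^{|S|}$, and
$$\mathrm{Cov}_\nu(z_s,z_t)=\tfrac12\mathbb E(z_s-z_s')(z_t-z_t').$$
The integrand vanishes unless $s\in U''$. When $|U''|<M/2$, exchanging $z$ and $z'$ on the component of $U''$ containing $s$ preserves the measure. It negates the integrand unless $t$ is in that component. Counting paths from $s$ gives
$$\sum_t|\mathrm{Cov}_\nu(z_s,z_t)|\le2\sum_{r\ge1}d_1^{r-1}(2p)^r+2M2^M(2p)^{M/2}\le2 .$$
So the second derivative of $a\mapsto\log\mathbb E_{\mu_+}e^{a\langle h,z\rangle}$ is at most $2M\|h\|_\infty^2$ on $[0,1]$. This gives (7). □

### 4.2 A Gap Problem

Let $L$ be a power of two, and let $h_1,\dots,h_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix. Consider a graph $G$ with $N$ edges, where each edge $e=(e_1,e_2)$ has a sign $s_e$ and a label $j(e)\in\{0,\dots,L\}$. For $y\in\{\pm1\}^L$, put $y_0=1$ and
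$$\mathrm{val}(y)=\max_{x\in\{\pm1\}^{V(G)}}\frac1N\sum_es_e\,y_{j(e)}\,x_{e_1}x_{e_2}.$$

**Lemma 11.** *There are absolute constants $\kappa>0$ and $d_2$ such that, for each fixed $L$, a randomized polynomial-time algorithm does the following. Its input is a list of formulas $\varphi_1,\dots,\varphi_L$, at least one of them satisfiable. For any sufficiently large polynomially bounded odd $N$, it outputs $G$ and $\theta\in[1/4,1-\kappa]$ such that, with probability at least $0.9$:*

1. *$G$ has degree at most $d_2$, at most $\kappa N/8$ vertices, and no cycle of length at most $\log_2L$.*
2. *If $\varphi_u$ is satisfiable, then $\mathrm{val}(h_u)\ge\theta+\kappa$.*
3. *If $y$ differs from $h_u$ in at least $L/4$ places for every satisfiable $\varphi_u$, then $\mathrm{val}(y)\le\theta-\kappa$.*

*Proof.* We use the existence of PCPs of proximity (Ben-Sasson et al., 2006; Dinur, 2007). For an absolute $\epsilon_0>0$, a circuit can be transformed in polynomial time into a 3-CNF on its inputs and some extra variables, with two properties. Every accepted input extends to a satisfying assignment. Every extension of an input at relative distance at least $1/16$ from all accepted inputs violates an $\epsilon_0$ fraction of the clauses.

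Our circuit reads an assignment, together with enough copies of a string $y'\in\{\pm1\}^L$ to fill at least half of its input. It accepts if all the copies equal some $h_u$ and the assignment satisfies $\varphi_u$. In the resulting 3-CNF, identify the copies of $y'$.

Next apply the gadget of Garey et al. (1976). It replaces each clause by ten clauses of size at most two, with one new variable. The best choice of that variable satisfies seven of them if the original clause holds, and six otherwise. Let $F\le0.7$ be the fraction of new clauses satisfied, and consider
$$E=F+\frac1L\sum_jy_jy_j'.$$
For $y$ as in item 2, the maximum of $E$ is $1.7$. For $y$ as in item 3, either $y'$ is $1/8$-far from $y$, or it is $1/8$-far from every satisfiable $h_u$. In both cases $E\le1.7-\epsilon_0/10$.

Expand $E$ in $\pm1$ variables and remove its constant term, which is at most $0.7$. Regarding $y$ as fixed, multiply each linear monomial by one new common variable. This leaves the maximum unchanged. Finally, divide by the sum of the absolute coefficients, which lies in $[1,2]$.

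We now have a distribution over signed, labelled edges. Its value in case 2 is a known number $a\in[1/2,1]$. Its value in case 3 is at most $a-4\kappa$, where $\kappa=\epsilon_0/80$. Set $\theta=a-2\kappa$.

It remains to sparsify, which we do as in Trevisan (2001). Let $\zeta=\kappa^2/32$. If a variable has probability $q$ of being a random endpoint of a random edge, replace it by a cloud of $\lceil\zeta qN\rceil$ vertices. There are at most $\kappa^2N/16$ vertices in all. Draw $N$ independent edges, choosing their endpoints uniformly within the appropriate clouds.

The expected value of an assignment is multilinear in the cloud averages, so its maximum is the original value. Hoeffding's inequality bounds the probability of a deviation $\kappa/2$ by $2e^{-\kappa^2N/8}$. A union bound over $x$ and $y$ shows that all values are preserved to within $\kappa/2$, with probability $1-o(1)$.

Every vertex has expected degree at most $2/\zeta$. So the expected fraction of edges touching a vertex of degree above $d_2$ is at most $4/(\zeta d_2)$. The expected fraction on cycles of length at most $\log_2L$ is $O_L(1/n_0)$, where $n_0$ is the smallest cloud size. For large $d_2$ and $N$, these two kinds of edges make up at most a $\kappa/40$ fraction, with probability $0.95$. Give each of them two fresh endpoints. This adds at most $\kappa N/20$ vertices and changes each value by at most $\kappa/20$. □

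### 4.3 The Hard Distribution

Fix a successful output of Lemma 11, with $L$ large and $N\ge L^2$. In this subsection, $C$ denotes absolute constants.

Choose $J$ with $\log\cosh J=J\theta$, and put $\tau=\tanh J$. Since $J-\log2\le\log\cosh J\le J^2/2$, we have
$$\tfrac12\le J\le\tfrac1\kappa,\qquad J(1-\theta)\le\log2 .$$
Use rigid switches of size $N$, with an absolute constant $p$ such that $p\le1/(20d_2)$ and $pe^{4/\kappa}\le\kappa/20$. Index the spins of each switch by the edges of $G$.

The variables are a *gate* switch $g$, further switches $z=(z^1,\dots,z^L)$, and spins $x$ on the vertices of $G$. Put $z^0\equiv1$, and call an edge $e$ *open* if $g_e=1$. Define the unnormalized reference model
$$R(g,z,x)=\mu(g)\prod_{j=1}^L\mu(z^j)\cdot2^{-|V(G)|}\prod_{e\text{ open}}\big(1+\tau s_ez_e^{j(e)}x_{e_1}x_{e_2}\big).$$
Let $\Xi(g,z)$ be the average over $x$ of the product over open edges.

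The distribution $Q_u$ draws $g\sim\mu_-$ and $z\sim\mu_{h_u}$ independently, and then draws $x\sim R(\cdot\mid g,z)$. The data distribution is
$$Q=\frac1L\sum_{u=1}^LQ_u .$$

Each $Q_u$ can be sampled efficiently. Indeed, $G$ has at most $N(6d_2)^r$ connected sets of $r$ edges. By (8), all open components therefore have size $O(\log N)$, except with any prescribed inverse-polynomial probability. We sample $x$ on each component by enumeration.

**Reduction to pairwise factors.** The edge factors involve up to four spins. A standard device (Younes, 1996) makes them pairwise. Summing out an auxiliary spin adds $\log\cosh(a_0+\sum_{i\in S}a_ix_i)$ to the log-density, up to a constant. For a suitable $a_0$ and small $a_i$, its coefficient on $\prod_{i\in S}x_i$ ranges over an interval around zero. Boundedly many auxiliary spins can thus match the quartic coefficient of an edge's log-factor, and then its cubic coefficients. The remainder is quadratic.

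We add these spins as observed variables, with the same conditional law in $R$ and in each $Q_u$. This changes neither $\Xi$ nor the ratio $Q_u/R$. Now $R$ is an Ising model whose degree and width are bounded by absolute constants. We call the variables other than $z$ the *core*. The core has at most $CN$ variables, and $LN\le n\le CLN$.

**Lemma 12** (Closed and open phases). *For every $z$ and every $u$,*
$$\mathbb E_{g\sim\mu_-}\Xi(g,z)\le e^{N/L},\qquad\Big|\mathbb E_{Q_u}\log\frac{Q_u}R\Big|\le\frac{CN}L.\tag{9}$$
*For $y\in\{\pm1\}^L$, let $T$ be the number of closed edges plus the number of edges with $z_e^{j(e)}\ne y_{j(e)}$. Then*
$$-\frac{\kappa N}8\log2-2JT\le\log\Xi(g,z)-JN(\mathrm{val}(y)-\theta)\le2JT.\tag{10}$$
*Under $\mu_+\otimes\mu_y$, both $\mathbb E[2JT]$ and $\frac12\log\mathbb Ee^{4JT}$ are at most $\kappa N/20$.*

*Proof.* Expand the product defining $\Xi$. Only open subgraphs with all degrees even survive the average over $x$, and each contributes at most one. Such a subgraph is an edge-disjoint union of cycles. By (8),
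$$\mathbb E_{\mu_-}\Xi\le\prod_{\text{cycles }K}(1+p^{|K|})\le\exp\Big(N\sum_{r>\log_2L}(d_2p)^r\Big)\le e^{N/L}.$$

The same count shows that the expected number of edges on open cycles is at most $N/L$. Bound the factor of each such edge below by $1-\tau$. The other open edges form a forest, whose product averages to one. Hence $\mathbb E_{\mu_-}\log\Xi\ge-CN/L$. Jensen's inequality gives $\mathbb E_{\mu_-}\log\Xi\le N/L$. On the support of $Q_u$ we have $Q_u/R=2^{L+1}/\Xi$, and (9) follows.

When $T=0$, (10) follows from the identity $1+\tau s=e^{J(s-\theta)}$ for $s=\pm1$. Each deviation counted by $T$ changes one factor by a ratio of at most $e^{2J}$. Finally, $T$ involves at most $2N$ spins. So (8) gives $\mathbb ET\le2pN$ and $\mathbb Ee^{4JT}\le(1+pe^{4J})^{2N}$. □

**Lemma 13** (A good model exists). *If exactly one formula $\varphi_{u^*}$ is satisfiable, there is a model $P^*\propto Re^{W(z)}$ in $\mathcal I(d_0,\omega_0)$ with $D(Q\|P^*)\le CN/L$. Its graph does not depend on $u^*$.*

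*Proof.* Join each pair of switches $z^j,z^{j'}$ by $\lfloor N/L\rfloor$ edges, using every spin at most once. Since $m_t\ge0.98$, we can choose couplings of size at most $40/L$ on these edges so that their sum $W$ has
$$\overline W(y)=-\frac{16N}{L^2}\sum_{j<j'}h_{u^*,j}h_{u^*,j'}y_jy_{j'}=\frac{8N}L-8N\Big(\frac{\langle y,h_{u^*}\rangle}L\Big)^2 .$$
The degree and width of $P^*$ are bounded by absolute constants, which we take as $d_0,\omega_0$. For $a\in\{1,2\}$, Lemma 9 gives
$$\log\mathbb E_{\mu_y}e^{aW}\le a\overline W(y)+CN/L .$$

The normalizer $Z^*=\sum Re^W$ is the average of $\mathbb E[\Xi e^W]$ over the phase of $g$ and the phases $y$ of $z$. When $g$ has negative phase, (9) bounds this expectation by $e^{CN/L}$. When $g$ has positive phase, (10) and Cauchy–Schwarz bound its logarithm by
$$JN(\mathrm{val}(y)-\theta)+\overline W(y)+\frac{\kappa N}{20}+\frac{CN}L .$$
If $y$ differs from $h_{u^*}$ in at least $L/4$ places, the first term is at most $-\kappa N/2$ and the second is at most $8N/L$. Otherwise the first is at most $N\log2$ and the second is at most $8N/L-2N$. Thus $\log Z^*\le CN/L$.

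By orthogonality, $\sum_u\overline W(h_u)=0$. Convexity and (9) now give
$$D(Q\|P^*)\le\frac1L\sum_u\Big(\mathbb E_{Q_u}\log\frac{Q_u}R-\overline W(h_u)\Big)+\log Z^*\le\frac{CN}L.\qquad\square$$

### 4.4 The Reduction

**Lemma 14** (An accurate hypothesis suppresses $u^*$). *For each $\mathcal F'$ there is $c_1>0$ such that the following holds for all large $L$. In the setting of Lemma 13, let $\tilde P\in\mathcal F'$ satisfy $D(Q\|\tilde P)\le c_1N$. Then*
$$D(Q_{u^*}\|\tilde P)\ge\kappa N/4,$$
*while $D(Q_u\|\tilde P)\le\kappa N/8$ for at least $3L/4$ values of $u$.*

*Proof.* The $Q_u$ have disjoint supports, so
$$\frac1L\sum_uD(Q_u\|\tilde P)=D(Q\|\tilde P)+\log L.$$
The second claim follows from Markov's inequality.

Apply Corollary 3 in a class containing both $\mathcal F'$ and $\mathcal I(d_0,\omega_0)$, and put $\Delta_i=\|\log\tilde P_i-\log P_i^*\|_\infty$. By Cauchy–Schwarz,
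$$2\sum_{i\in\text{core}}\Delta_i\le C'N\sqrt{c_1+1/L}\le\kappa N/12.$$
Here $C'$ depends only on $\mathcal F'$, and we take $c_1$ small and $L$ large.

Change the core variables one at a time. This shows that, for fixed $z$, the function $\log(\tilde P/P^*)$ varies by at most $\kappa N/12$. Since $W$ depends only on $z$, the conditional laws $\tilde P(\cdot\mid z)$ and $R(\cdot\mid z)$ are within a factor $e^{\kappa N/12}$ of each other.

Under $Q_{u^*}$ the gate always has negative phase. Under $R(\cdot\mid z)$ this event has probability at most $\mathbb E_{\mu_-}\Xi/\mathbb E_{\mu_+}\Xi$. The chain rule, Jensen's inequality and Lemma 12 give
$$
\begin{aligned}
D(Q_{u^*}\|\tilde P)&\ge\mathbb E_{\mu_+\otimes\mu_{h_{u^*}}}\log\Xi-\frac NL-\frac{\kappa N}{12}\\
&\ge\kappa N\Big(\frac12-\frac{\log2}8-\frac1{20}-\frac1{12}\Big)-\frac NL\ \ge\ \frac{\kappa N}4.\qquad\square
\end{aligned}
$$

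*Proof of Theorem 8.* Suppose that the learner exists. With $C$ from Lemma 13, let $L$ be the least power of two such that $C/L^2\le\rho$. Taking $\rho_0$ small makes $L$ large. If exactly one of the $L$ formulas is satisfiable, then $\mathrm{OPT}\le\rho$. Also $n\sqrt\rho=O(N)$. So for small $c_0$, a successful run of the learner meets the hypothesis of Lemma 14.

Let $\tilde F$ be its unnormalized output, with normalizer $\tilde Z$. By (9),
$$D(Q_u\|\tilde P)=\mathbb E_{Q_u}\log(R/\tilde F)+\log\tilde Z\pm CN/L .$$
Up to an additive constant independent of $u$, the function $\log(R/\tilde F)$ is efficiently computable and bounded by $O(n)$. By sampling, we can estimate all $L$ divergences to within $\kappa N/32$, up to one common shift. List the $3L/4$ indices with the smallest estimates. By Lemma 14, the list omits $u^*$.

The whole procedure fails with probability below $1/2$. Repeat it polynomially many times and select an index that is listed most often. That index appears in at least three quarters of the lists, so it equals $u^*$ with exponentially small probability.

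We can therefore delete one of any $L$ formulas while keeping a satisfiable one, if there is one. The case of exactly one satisfiable formula was just treated. In all other cases any deletion is safe, and we simply enforce the time bound.

To solve SAT, assign the variables one at a time, maintaining a list of fewer than $L$ partial assignments. Extend each in both ways. Then apply the deletion procedure to the restricted formulas, $L$ at a time, until fewer than $L$ remain. Finally, check the surviving complete assignments. This is an RP algorithm. □

## 5 Hardness for Arbitrary Hypotheses

We now allow the learner to return any circuit computing a nonnegative rational function $\tilde F$, with $\tilde P\propto\tilde F$.

We use the *symmetric external Diffie–Hellman* (SXDH) assumption. It posits efficiently generated groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q\ge2^s$, where $s$ is the security parameter. Their elements have unique, efficiently recognizable encodings, and there is an efficient nondegenerate pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. The assumption is that the decisional Diffie–Hellman (DDH) problem is hard in both $\mathbb G_1$ and $\mathbb G_2$.

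**Theorem 15** (Agnostic learning: width above one). *For every $\omega>1$ there is a degree $d$ with the following property. Define OPT relative to $\mathcal I(d,\omega)$, and fix any $\alpha\in(0,1)$ and $\xi>0$. Under SXDH, no polynomial-time algorithm, given samples from an arbitrary $Q$ with $\mathrm{OPT}\le n^{-\alpha}$, returns with probability at least $2/3$ a circuit with*
$$D_n(Q\|\tilde P)\le n^{-\alpha/2-\xi}.$$

Under this promise, Theorem 6 achieves $O(n^{-\alpha/2})$. When $\omega<1$, Theorem 7 achieves $O(n^{-\alpha})$.

### 5.1 Switches Near the Threshold

**Lemma 16.** *For every $\omega>1$ there is a switch of width at most $\omega$.*

*Proof.* Let $K$ be $\omega$ times a large constant power of the transition matrix of a sufficiently lazy walk on a regular expander. Then $K$ is symmetric and nonnegative, with boundedly many nonzero entries per row. We have $K\mathbf1=\omega\mathbf1$, and the other eigenvalues lie in $(0,\varepsilon]$ for a constant $\varepsilon$ as small as we wish. Take $\mu(z)\propto e^{z^\top Kz/2}$.

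We use the Gaussian decomposition employed by Bauerschmidt and Bodineau (2019). Let $\phi=Kz+\mathcal N(0,K)$. Given $\phi$, the spins are independent with means $\tanh\phi_t$. The density of $\phi$ is proportional to $e^{-U}$, where
$$U(\phi)=\tfrac12\phi^\top K^{-1}\phi-\sum_t\log\cosh\phi_t .$$
The function $u(a)=a^2/(2\omega)-\log\cosh a$ has exactly two minimizers $\pm a_*$, and $\operatorname{sech}^2a_*<1/\omega$. Choose $r\in(0,\tanh a_*)$ with $(1+r)(\operatorname{sech}^2a_*+r)<1/\omega$. Let $\mathcal B$ be the Euclidean ball of radius $r\sqrt M$ about $a_*\mathbf1$.

*Convexity on $\mathcal B$.* On this ball, the average of $\operatorname{sech}^2\phi_t$ is at most $\operatorname{sech}^2a_*+r$. For a direction $a\mathbf1+\psi$ with $\psi\perp\mathbf1$, the Hessian form of $U$ is therefore at least
$$Ma^2\Big[\frac1\omega-(1+r)(\operatorname{sech}^2a_*+r)\Big]+\Big(\frac1\varepsilon-1-\frac1r\Big)\|\psi\|_2^2 .$$
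For small $\varepsilon$, this makes $U$ strongly convex on $\mathcal B$, uniformly in $M$.

*Mass outside $\pm\mathcal B$.* Writing $\phi=a\mathbf1+\psi$, Taylor's theorem gives
$$Mu(a)+\tfrac12\psi^\top(K^{-1}-I)\psi\le U(\phi)\le Mu(a)+\tfrac12\psi^\top K^{-1}\psi .$$
So the law of $\phi$ is at most $(1-\varepsilon)^{-M/2}$ times a product law. In that law, $a$ has density proportional to $e^{-Mu(a)}$, and $\psi$ is Gaussian with covariance at most $\frac{\varepsilon}{1-\varepsilon}I$.

Outside $\pm\mathcal B$, either $a$ is more than $r/2$ from both minimizers, or $\|\psi\|_2>r\sqrt M/2$. For small $\varepsilon$, the product law gives this event probability at most $e^{-c'M}$, with $c'$ independent of $\varepsilon$. After decreasing $\varepsilon$, the true probability is exponentially small as well.

*Concentration.* Let $\nu$ be the law of $z$ given $\phi\in\mathcal B$. For each such $\phi$, the average spin has mean at least $\tanh a_*-r>0$. By Hoeffding's inequality and symmetry, $\nu$ is within total variation $e^{-c''M}$ of $\mu_+$. This gives the required lower bound on $\sum_tm_t$.

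The function $\sum_th_t\tanh\phi_t$ is $\|h\|_2$-Lipschitz. Gaussian concentration for strongly log-concave measures, together with Hoeffding's lemma given $\phi$, yields
$$\log\mathbb E_\nu e^{\langle h,z-\mathbb E_\nu z\rangle}\le C\|h\|_2^2 .$$
If $\|h\|_\infty\le c''/4$, the integrand is at most $e^{c''M/2}$. Replacing $\nu$ by $\mu_+$ then changes the left side by an exponentially small amount. This proves (7). □

### 5.2 Sets of Hidden Size

Let $g_1,g_2$ generate $\mathbb G_1,\mathbb G_2$. For $A\in\mathbb Z_q^{2\times3}$, put
$$S=\{g_2^w:w\in\mathbb Z_q^3,\ Aw=0\}.$$
Given $g_1^A$, the pairing tests membership in $S$. The following is a standard rank-hiding argument (cf. Naor & Segev, 2009).

**Lemma 17.** *Under SXDH, given $g_1^A$ and polynomially many uniform samples from $S$, no efficient algorithm distinguishes a random $A$ of rank one, for which $|S|=q^2$, from a random $A$ of rank two, for which $|S|=q$.*

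*Proof.* Consider a hybrid in which $A$ has rank one, but the exponents $w$ are drawn from a random line in its kernel.

Choose $A$ and a basis of its kernel in the clear. Distinguishing the rank-one case from the hybrid then means distinguishing uniform points of a plane from points on a random line, in the exponent of $\mathbb G_2$. By random self-reducibility, this is DDH.

Now choose the line in the clear instead. The rows of $A$ lie in its orthogonal plane. They are collinear in the hybrid and independent in the rank-two case. Up to negligible error, distinguishing these cases is DDH in $\mathbb G_1$. □

### 5.3 The Reduction

*Proof of Theorem 15.* We use the learner to estimate $\log|S|$.

*A model with large weights.* Build a circuit with a mode bit $a\in\{0,1\}$ and a string input. It accepts if $a=0$ and the string is zero, or if $a=1$ and the string encodes an element of $S$. Use AND, NOT and copy gates of bounded fan-out. Let $V=\mathrm{poly}(s)$ be the number of wires, with $V\ge s$.

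Take $r=\mathrm{poly}(s)$ copies of the circuit. Require every gate to be correct, every output to be one, and consecutive copies to have equal mode bits. Each requirement has a nonnegative integer quadratic penalty that vanishes exactly when it holds. For $x_3=x_1\wedge x_2$, the penalty is $3x_3+x_1x_2-2x_1x_3-2x_2x_3$. On the wire values $y$, define
$$H(y)=-2V\cdot(\text{total penalty})-\log|S|\sum_{i=1}^ra_i .$$

Let $q_0$ be the point mass on the valid state of mode zero, and let $q_1$ be uniform on the $|S|^r$ valid states of mode one. Put $\bar q=(q_0+q_1)/2$. On valid states, $\bar q=e^H/2$. For either value of its mode bit, the states of one copy have total weight at most $1+2^Ve^{-2V}$. Hence
$$Z:=\sum_ye^{H(y)}\le2(1+e^{-2V})^r(1+2^Ve^{-2V})^r=2+o(1).$$

*Spreading the weights.* Rewrite the wires as $\pm1$ variables. Replace each by a switch of size $M$ and width at most $(1+\omega)/2$, so that $n=rVM$. Define
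$$Q_a=\sum_yq_a(y)\mu_y,\qquad Q=(Q_0+Q_1)/2 .$$
Samples from $S$ let us sample these distributions without knowing $|S|$.

Obtain $W$ from $H$ by substituting, for its linear and quadratic monomials,
$$y_j\mapsto\frac{\sum_tz^j_t}{\sum_tm_t},\qquad y_jy_{j'}\mapsto\frac{\sum_tz_t^jz_t^{j'}}{\sum_tm_t^2}.$$
Then $\overline W=H$. Each spin lies in boundedly many monomials of $W$, with coefficients $O(V/M)$. For $M/V$ large, the model $P^*\propto e^W\prod_j\mu(z^j)$ thus lies in $\mathcal I(d,\omega)$, where $d$ depends only on $\omega$.

By Lemma 9, the normalizer of $P^*$ is at most $2^{-rV}Z\exp(CnV^2/M^2)$. If $z$ has phases $y$, then $Q(z)=\bar q(y)\,2^{rV}\prod_j\mu(z^j)$. Therefore
$$D(Q\|P^*)\le\log(Z/2)+CnV^2/M^2 .$$

Take $M$ odd and of order $V^\ell$, for a large constant $\ell$. Choose $r$ as large as possible subject to $CV^2/M^2\le n^{-\alpha}/2$. Then $r\to\infty$, all parameters are polynomial in $s$, and $M=\Theta(Vn^{\alpha/2})$. For large $s$, the promise $\mathrm{OPT}\le n^{-\alpha}$ holds for both ranks of $A$.

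*Reading off the size.* If $\ell$ is large enough, a successful hypothesis satisfies
$$D(Q\|\tilde P)\le n^{1-\alpha/2-\xi}=O(rV^2n^{-\xi})=o(r).$$
Since $Q_0$ and $Q_1$ have disjoint supports, both $D(Q_0\|\tilde P)$ and $D(Q_1\|\tilde P)$ are $o(r)$.

The laws $\mu_+$ and $\mu_-$ have disjoint supports and equal entropy. So the entropy of $Q_1$ exceeds that of $Q_0$ by exactly $r\log|S|$. Subtracting the two divergences cancels the normalizer of $\tilde F$, and gives
$$\mathbb E_{Q_0}\log\tilde F-\mathbb E_{Q_1}\log\tilde F=r\log|S|+o(r).$$
The function $\tilde F$ is nonzero on the support of $Q$ and has polynomial bit length. Thus $\log\tilde F$ is polynomially bounded there, and the left side can be estimated by sampling. This distinguishes $|S|=q$ from $|S|=q^2$, contradicting Lemma 17. □

## 6 Related Work

### 6.1 Learning Algorithms

Our algorithm takes blanket selection by conditional log-loss, and the assembly of canonical factors, from Abbeel et al. (2005). Its objective is a pseudo-likelihood (Besag, 1975). The new ingredients are the joint selection of blankets and the analysis for arbitrary $Q$.

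When $Q$ belongs to the class, much faster structure learners are known (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017; Hamilton et al., 2017). Daskalakis et al. (2025) study estimation in total variation in the same setting.

Several works relax that assumption. Diakonikolas et al. (2021) learn Ising models under Dobrushin's condition when a small fraction of the samples is adversarial. Jayakumar et al. (2025) recover parameters from metastable distributions of a model, and their result is the closest in spirit to Lemma 2. A bound on normalized KL-divergence is a different hypothesis: it allows every sample to be affected, and it allows the total variation distance to tend to one.

For trees, the algorithm of Chow and Liu (1968) finds the best model for any $Q$. We know of no earlier polynomial-time guarantee in terms of OPT alone for bounded-degree factor graphs at all temperatures.

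### 6.2 Hardness Results

Srebro (2001) shows that ML structure learning is NP-hard at bounded treewidth. Montanari (2015) and Bresler et al. (2014) show that recovering parameters from sufficient statistics is hard, and Jayakumar et al. (2026) show that higher-order statistics restore tractability. These results do not give the error attainable from full samples as OPT tends to zero.

Encoding bits by phases follows Sly (2010), and embedding circuits in Markov random fields follows Bogdanov et al. (2008). Risteski and Vuong (2026) combine these ideas to prove cryptographic hardness of learning a *sampler* just beyond the spectral threshold. Their instances have efficiently learnable parameters. We ask only for an unnormalized density, and the hardness comes from misspecification. The list-pruning step in Section 4.4 goes back to work on sparse complete sets (Fortune, 1979; Mahaney, 1982).

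## 7 Discussion

We have shown that inference-free learning of factor graphs degrades gracefully under arbitrary misspecification, at the rate $\sqrt{\mathrm{OPT}}$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner of bounded-degree models improves on this rate. Since ML attains OPT from the same order of samples, the loss is entirely computational.

The results have some limitations. The constants in the upper bound grow exponentially with the blanket size, and the algorithm enumerates candidate blankets. We bound only $D(Q\|\tilde P)$, since the reverse divergence can be infinite for arbitrary $Q$. For circuit hypotheses, our lower bound determines the exponent when OPT decays as an arbitrarily small power of $n$, but it does not cover constant OPT.

Finally, the threshold at width one concerns degrees that may be large constants. At a fixed degree, it would be interesting to know whether the square root first appears at the tree uniqueness threshold.
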